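# An optimal barrier for the three-dimensional $p$-norm cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_{3,p}\subset\mathbb R^3$ be the epigraph of the $\|\cdot\|_p$-norm in $\mathbb R^2$, $1\le p\le\infty$. We show that the smallest parameter of a logarithmically homogeneous self-concordant barrier on $K_{3,p}$ equals $3/(1+\min(\frac1p,1-\frac1p))$. Pirau and Hildebrand recently proved this value to be a lower bound, improving an earlier cross-ratio bound of Hildebrand. We attain it with a real-analytic barrier given in parametric form by elementary functions. Chares conjectured that the value is attained by a multiple of the universal barrier. We disprove this conjecture for every $p\in(1,\infty)\setminus\{2\}$.

## 1 Introduction

The iteration bounds of interior point methods for conic programs over a regular convex cone $K$ depend on the barrier used. By a *barrier with parameter* $\nu$ we mean a $C^3$ function $F:K^o\to\mathbb R$ which has a positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies

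$$|F'''(x)[h,h,h]|\le 2(F''(x)[h,h])^{3/2},\tag{1}$$

$$F(\tau x)=F(x)-\nu\log\tau\tag{2}$$

for all $x\in K^o$, all $h$, and all $\tau>0$. A barrier is *optimal* if no barrier on $K$ has a smaller parameter.

Hildebrand [5] bounded $\nu$ from below in terms of projective cross-ratios and treated three examples. For the epigraph of the $\|\cdot\|_\infty$-norm he found a matching barrier. The other two examples were the power cone and the $p$-norm cone,

$$K_p=\{x\in\mathbb R^2_+\times\mathbb R\mid |x_3|\le x_1^{1/p}x_2^{1-1/p}\},\qquad K_{3,p}=\{(x_0,x_1,x_2)^T\mid x_0\ge\|(x_1,x_2)\|_p\}.$$

His bounds for these two cones coincide [5, Corollaries 7.1, 7.2], which raises the question whether the optimal parameters do. Put

$$\nu_p=\frac{3}{1+\min(\frac1p,1-\frac1p)}.$$

Zhang, Fu, and Dai [12] proved that $\nu_p$ is the optimal parameter of $K_p$. Their barrier is invariant under a one-parameter group of automorphisms, which has no counterpart on $K_{3,p}$ for $p\ne2$. Pirau and Hildebrand [10, Theorem 2] extended the lower bound $\nu\ge\nu_p$ to $K_{3,p}$. On the basis of numerical experiments, Chares had conjectured that the universal barrier of $K_{3,p}$, scaled to have parameter $\nu_p$, satisfies (1); see [2, Section 3.2.3] and [10, Section 4.1]. To our knowledge, the best proven upper bound for $p\neq2$ has been $3$, which holds for every three-dimensional cone [7].

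We close this gap by constructing a barrier on $K_{3,p}$ with parameter $\nu_p$ (Theorem 4.3). This determines exactly how far the bound of [5] for this cone can be improved. For $p=4$, for instance, that bound is $7/3$ and the optimal parameter is $12/5$. We also show that Chares' conjecture is false (Theorem 5.3): the predicted parameter is the optimal one, but the universal barrier does not attain it. All results concern dimension three.

Section 2 reduces self-concordance to a polynomial inequality. In Section 3 we define the barrier and compute its derivatives, and in Section 4 we prove its optimality. Section 5 treats the universal barrier. The polynomial inequality is verified in the appendix, without computer assistance.

## 2 Projective self-concordance

Let $G$ be a $C^3$ function on an open convex cone, satisfying (2) with $\nu=3$. For a point $x$ and a vector $h$ put

$$G_1=-G'[h],\qquad G_2=G''[h,h],\qquad G_3=-\tfrac12G'''[h,h,h],$$

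$$V=G_2-\tfrac13G_1^2,\qquad C=G_3-G_1G_2+\tfrac29G_1^3.$$

By homogeneity, $V$ and $C$ do not change when a multiple of $x$ is added to $h$. The following is [8, Theorem 2], see also [5, Lemma A.1], applied to $f=G/3$. The one-sided inequality suffices because $C$ is odd in $h$.

**Lemma 2.1.** *Let $\nu\ge2$ and $\gamma=\frac{\nu-2}{\sqrt{\nu-1}}$. The function $\frac\nu3G$ has a positive definite Hessian and satisfies (1) if and only if $V>0$ and $C\le\frac{\gamma}{\sqrt3}V^{3/2}$ for all $x$ and all $h$ not parallel to $x$.* □

The fractional power can be removed at the cost of an auxiliary variable.

**Lemma 2.2.** *Let $0<\delta<1$, $\nu=\frac6{3-\delta}$, and $\hat m=G_1/\delta$. Suppose that $V\ge0$ and that*

$$E(N)=NG_2-G_3/\delta-(N-\hat m)^3+\tfrac{\delta^2}{9}N^2(N-3\hat m)\tag{3}$$

*is nonnegative for some $N\ge\hat m$. Then $C\le\frac\gamma{\sqrt3}V^{3/2}$.*

*Proof.* Put $\lambda=\sqrt{3-\delta^2/3}$, so that $\frac{\gamma}{\sqrt3}=\frac{2\delta}{3\lambda}$. With $L=N-\hat m\ge0$, expansion gives

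$$C/\delta=LV-\tfrac13\lambda^2L^3-E(N).$$

The maximum of $LV-\frac13\lambda^2L^3$ over $L\ge0$ is $\frac2{3\lambda}V^{3/2}$. □

## 3 Construction of the barrier

Fix $2<p<\infty$ and define

$$a=\frac1p,\qquad \delta=1-2a,\qquad\theta=a(1-a)=\frac{1-\delta^2}4,\qquad\varepsilon=\frac{\theta}{2+2\theta},$$

$$d=1-\varepsilon,\qquad c=3-2d,\qquad g=8d-6.$$

Then $\nu_p=\frac6{3-\delta}$, and

$$0.9<d<1,\qquad 1<c<1.2,\qquad 0<g<2d,\qquad 2\varepsilon\le\theta=\frac{2\varepsilon}{2d-1}\le2.5\,\varepsilon.\tag{4}$$

For $\sigma\in\mathbb R^2$ write $y_i=\sigma_i^2$, $u_i=y_i+2d$, $M=y_1+y_2+3$, and set

$$X_i(\sigma)=\sigma_i\,u_i^{-\delta/2}M^{-a}\exp\Big(-\frac{\delta\varepsilon}{M}-\frac{\delta\theta}{2M^2}\Big),\qquad i=1,2,$$

$$U(\sigma)=\delta d\log(u_1u_2)+(3a+\delta\varepsilon)\log M+\frac{\delta(3\varepsilon-\theta)}{M}+\frac{3\delta\theta}{2M^2}.$$

**Lemma 3.1.** *The map $X$ is a real-analytic diffeomorphism of $\mathbb R^2$ onto the open unit disc of the $\|\cdot\|_p$-norm.*

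*Proof.* We have

$$|X_1|^p+|X_2|^p=\frac1M\sum_iy_i\Big(\frac{y_i}{u_i}\Big)^{\delta p/2}\exp\Big(-\frac{p\delta\varepsilon}M-\frac{p\delta\theta}{2M^2}\Big).$$

This is less than $1$ and tends to $1$ as $M\to\infty$. Hence $X$ is a proper map into the disc.

Write $X_i=\psi(\sigma_i)\omega(M)$ with $\psi(\sigma_i)=\sigma_iu_i^{-\delta/2}$. Then $\psi'(\sigma_i)=u_i^{-\delta/2}(1-\delta y_i/u_i)>0$, and

$$\det X'=\omega^2\psi'(\sigma_1)\psi'(\sigma_2)\Big(1+\frac{\omega'}\omega\sum_i\frac{2y_i}{1-\delta y_i/u_i}\Big).$$

Here $\omega'/\omega\ge-a/M$, and the sum lies in $[0,(M-3)/a]$. Thus $\det X'>0$. A proper local diffeomorphism is a covering map, and the disc is simply connected. □

We can therefore define on $K_{3,p}^o$

$$G(x)=U\big(X^{-1}(x_1/x_0,x_2/x_0)\big)-3\log x_0,\qquad F=\frac{G}{1+a}.\tag{5}$$

The function $F$ is real-analytic and satisfies (2) with $\nu=\nu_p$. It tends to $+\infty$ at the boundary, because $U\to+\infty$ as $M\to\infty$. Up to additive constants, the formulas give the standard barrier of the Lorentz cone at $\delta=0$ and the barrier [5, (24)] of $K_{3,\infty}$ at $\delta=1$.

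The construction rests on the potential

$$\Phi(y)=\frac12\sum_i\big(y_i\log y_i-\delta u_i\log u_i\big)-aM\log M-\delta\varepsilon\log M+\frac{\delta\theta}{2M}.$$

Indeed, for $y_1,y_2>0$ we have

$$\log|X_i|=\frac{\partial\Phi}{\partial y_i},\qquad U=\sum_iy_i\frac{\partial\Phi}{\partial y_i}-\Phi+\delta\varepsilon,\qquad\text{and hence}\qquad\frac{\partial U}{\partial\log|X_i|}=y_i.\tag{6}$$

Legendre transforms of such potentials in logarithmic coordinates are familiar from toric geometry [3]. A logarithmic derivative also serves as the parameter in the formulas for canonical barriers in [6].

We now compute the derivatives of $G$ at a point $x$ with $x_1x_2\ne0$. Let $h$ be not parallel to $x$, and let a dot denote differentiation along the line $x+\tau h$. Then $\dot y\ne0$. Introduce

$$s=\frac{\dot M}{2M},\qquad v_i=\frac{\dot y_i}{u_i},\qquad z_i=v_i-s,\qquad w_i=v_i-2s,\qquad t=z_1+z_2.$$

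The relation $\dot M=\dot y_1+\dot y_2$ becomes

$$u_1w_1+u_2w_2=-gs.\tag{7}$$

Put further $k=\theta/M$, $q=2\varepsilon+2k$, $\Omega=\delta^2q^2s^2/M$, and

$$m=s-dt,\qquad A=cs^2+\sum_i\Big(dz_i^2+\theta y_iw_i^2+\frac{d^2v_i^2}{y_i}\Big),$$

$$B=s^3-\sum_i\Big(dz_i^3+\frac\theta2y_iw_i^3+\frac{3d^2v_i^2w_i}{2y_i}\Big).$$

**Lemma 3.2.** *After a suitable multiple of $x$ is added to $h$, we have*

$$G_1/\delta=m-2ks,\qquad G_2=A+\Omega,\qquad G_3/\delta=B-6ks^3-\Omega qs/M.\tag{8}$$

*Moreover, $V>0$.*

*Proof.* Let $M_0=M$ and $M_i=-y_i$, so that $\sum_{j=0}^2M_j=3$. Then $\Phi=\sum_j\Phi_j(M_j)$, where

$$\Phi_j''=-\frac{1-\delta r_j}{2M_j},\qquad r_0=1+\frac{2\varepsilon}M+\frac{2\theta}{M^2},\qquad r_i=\frac{y_i}{u_i}.$$

We regard $r_j$ as a function of $M_j$. Put $\hat h_j=h_j/x_j$ and $\kappa_j=\dot M_j/(2M_j)$. Thus $\sum_jM_j\kappa_j=0$ and $\kappa_0=s$.

By (6), $\log|x_i/x_0|=\Phi_0'-\Phi_i'$. Hence $\hat h_j+\Phi_j''\dot M_j$ does not depend on $j$, and neither does its derivative $-\hat h_j^2+\Phi_j'''\dot M_j^2+\Phi_j''\ddot M_j$. Since $\sum\dot M_j=\sum\ddot M_j=0$, it follows that

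$$\sum\ddot M_j\hat h_j=-\sum\Phi_j''\dot M_j\ddot M_j=\sum\big(\Phi_j'''\dot M_j^3-\dot M_j\hat h_j^2\big).$$

Again by (6), $G_1=\sum M_j\hat h_j$. Differentiating twice, we get

$$G_2=\sum(M_j\hat h_j^2-\dot M_j\hat h_j),\qquad G_3=\sum\big(M_j\hat h_j^3-\tfrac32\dot M_j\hat h_j^2+\tfrac12\Phi_j'''\dot M_j^3\big).$$

Add a multiple of $x$ to $h$ so that the common value of $\hat h_j+\Phi_j''\dot M_j$ becomes $\delta s$. Then $\hat h_j=\kappa_j+\delta\omega_j$ with $\omega_j=s-r_j\kappa_j$. Substituting, and using $\sum M_j=3$ and $\sum M_j\kappa_j=0$, we obtain

$$\begin{aligned}
G_1/\delta&=3s+\sum M_j(1-r_j)\kappa_j,\\
G_2&=3s^2+\sum M_j\big[\delta^2\omega_j^2-(s-\kappa_j)^2\big],\\
G_3/\delta&=3s^3+\sum M_j\big[\delta^2\omega_j^3-(s-\kappa_j)^3-(1-r_j-2M_jr_j')\kappa_j^3\big].
\end{aligned}$$

For $j=0$ we have $\omega_0=-qs/M$, and the three summands are $-qs$, $\Omega$, and $-(2\varepsilon+6k)s^3-\Omega qs/M$. For $j=i\in\{1,2\}$ we have

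$$\omega_i=-\frac{w_i}2,\qquad\kappa_i=\frac{u_iv_i}{2y_i}=s+\frac{w_i}2+\frac{dv_i}{y_i},\qquad1-r_i-2M_ir_i'=\frac{2d(2d-y_i)}{u_i^2}.$$

The three summands are then

$$-dv_i,\qquad\theta y_iw_i^2+dv_iw_i+\frac{d^2v_i^2}{y_i},\qquad-\frac\theta2y_iw_i^3-\frac{3d^2v_i^2w_i}{2y_i}-\frac d4v_i(v_i^2+3w_i^2).$$

Since $v_iw_i=z_i^2-s^2$ and $\frac14v_i(v_i^2+3w_i^2)=z_i^3+s^3$, this proves (8).

Finally, the Cauchy–Schwarz inequality gives $(m-2ks)^2\le(\frac1c+2d)(cs^2+dz_1^2+dz_2^2)\le3G_2$. Hence $V\ge(1-\delta^2)G_2>0$. □

## 4 Main result

The self-concordance of (5) rests on the following statement, which is proven in the appendix.

**Lemma 4.1.** *Let $y_1,y_2>0$, let $s,w_1,w_2$ satisfy (7), and let $G_1,G_2,G_3$ be given by (8). Then $E(N)\ge0$ for some $N\ge\hat m$.*

The matching lower bound is due to Pirau and Hildebrand [10, Theorem 2]. For completeness we include a short version of their argument, which goes back to [12].

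**Lemma 4.2.** *For $2<p<\infty$, every barrier $F$ on $K_{3,p}$ has parameter $\nu\ge\nu_p$.*

*Proof.* By [5, Corollary 3.2] we may assume $2\le\nu<3$. Norms and orthogonality refer to $F''(x)$. We use two standard facts [9, Chapter 2]: $\|h\|\le-F'[h]$ for $h$ in the cone, and $\|h\|\ge1$ if $x-h$ lies on its boundary.

For $0<r\le1$ let $x=(1+r,0,1-r)^T$ and $h=r(1,0,-1)^T$. Then $\mu=-F'[h]\ge\|h\|\ge1$. Write $h=\frac\mu\nu x+h_\perp$, where $h_\perp\perp x$ and $\|h_\perp\|^2\le\mu^2(\nu-1)/\nu$.

Let $e_1=(0,1,0)^T$ and $\psi(r)=(e_1^TF''(x)^{-1}e_1)^{1/2}$. The unit vector $e=F''(x)^{-1}e_1/\psi$ is orthogonal to $x$. Put $T=-\frac12F'''(x)$. By Lemma 2.1, $|T[u,u,u]|\le\gamma\nu^{-1/2}\|u\|^3$ on $x^\perp$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal [1], and $T[x,e,e]=1$. Therefore

$$\frac{r\psi'}\psi=T[h,e,e]\ge\frac\mu\nu-\frac\gamma{\sqrt\nu}\|h_\perp\|\ge\frac{\mu(3-\nu)}\nu\ge\frac3\nu-1,$$

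whence $\psi(r)\le\psi(1)r^{3/\nu-1}$.

On the other hand, $x\pm r^ae_1\in K_{3,p}$, so $2r^a\|e_1\|\le\|x+r^ae_1\|+\|x-r^ae_1\|\le2\nu$. Thus $\psi(r)\ge1/\|e_1\|\ge r^a/\nu$. Letting $r\to0$ yields $3/\nu-1\le a$. □

Combining these results, we arrive at the main theorem.

**Theorem 4.3.** *For every $p\in[1,\infty]$, the optimal barrier parameter of $K_{3,p}$ equals*

$$\nu_p=\frac3{1+\min(\frac1p,1-\frac1p)},$$

*and it is attained by a real-analytic barrier. For $2<p<\infty$, function (5) is such a barrier.*

*Proof.* Let $2<p<\infty$. By Lemmas 2.1, 2.2, 3.2, and 4.1, function (5) has a positive definite Hessian and satisfies (1) wherever $x_1x_2\ne0$. By continuity it is convex and satisfies (1) on all of $K_{3,p}^o$. The kernel of the Hessian of such a function does not depend on the point [9, Section 2.1], so the Hessian is positive definite everywhere. Hence (5) is a barrier, and it is optimal by Lemma 4.2.

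The case $p=2$ is the Lorentz cone, and the case $p=\infty$ is [5, Corollary 6.2 and (24)]. The Legendre transform takes barriers on a cone to barriers with the same parameter on its dual [9, Section 2.4], and it preserves analyticity. Since $K_{3,p}^*=K_{3,p/(p-1)}$, the case $p<2$ follows. □

*Remark 4.4.* The dual barrier is equally explicit. By (6), $-G'(1,X)=(M,-y_1/X_1,-y_2/X_2)$. Up to an additive constant, the Legendre transform of (5) is thus obtained by replacing $U$ with $3\log M-U$, and $X_i$ with

$$\sigma_i\,u_i^{\delta/2}M^{a-1}\exp\Big(\frac{\delta\varepsilon}M+\frac{\delta\theta}{2M^2}\Big).$$

## 5 Relation with Chares' conjecture

Up to scaling and an additive constant, the universal barrier of a cone $K$ is $\log\varphi_K$, where $\varphi_K(x)=\int_{K^*}\exp(-\langle x,z\rangle)\,dz$ [4]. Chares' conjecture states that $\frac{\nu_p}3\log\varphi_{K_{3,p}}$ satisfies (1). We first study the power cone, and then obtain it as a limit of linear images of $K_{3,p}$.

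Let $2<p<\infty$, $a=1/p$, $b=1-a$, and $\theta=ab$. Optimality turns out to determine a fourth derivative.

**Lemma 5.1.** *Let $\psi(\zeta)=\frac12\zeta^2+\frac\kappa{24}\zeta^4+\dots$ be even and analytic near $0$, and let*

$$G=-(1+a)\log x_1-(1+b)\log x_2+\psi(x_3x_1^{-a}x_2^{-b}).$$

*If $G/(1+a)$ satisfies (1) near $(1,1,0)^T$, then $\kappa=\frac{6(1-\theta)}{2+\theta}$.*

*Proof.* Take $x=(1,1,\omega)^T$ and $h=(\frac a2,\frac{1+a}2,W)^T$ with $W=\frac12\sqrt{2+\theta}$. We have

$$R(\tau):=(1+\tau h_1)^{-2a}(1+\tau h_2)^{-2b}=1-\tau+\tfrac{3+\theta}4\tau^2+O(\tau^3).$$

Up to terms of order $\omega^2$ or $\tau^4$, the last summand of $G(x+\tau h)$ equals $\frac12\tau^2W^2R+\omega(\tau WR+\frac\kappa6\tau^3W^3)$. Adding the logarithmic terms, we get

$$G_2=1+a-2W\omega+O(\omega^2),\qquad G_3=1+a-\Big(\tfrac34(3+\theta)+\tfrac\kappa2W^2\Big)W\omega+O(\omega^2).$$

Condition (1) requires $\frac{G_3}{1+a}\le(\frac{G_2}{1+a})^{3/2}$, and equality holds at $\omega=0$. The first-order terms in $\omega$ must therefore agree, which gives $\frac34(3+\theta)+\frac\kappa2W^2=3$. □

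**Lemma 5.2.** *For $2<p<\infty$, the function $\frac{\nu_p}3\log\varphi_{K_p}$ does not satisfy (1).*

*Proof.* The dual cone is given by $z_1,z_2\ge0$, $|z_3|\le(z_1/a)^a(z_2/b)^b$. After rescaling $x_3$ and adding a constant, $\log\varphi_{K_p}$ has the form in Lemma 5.1. Here $\psi$ is the cumulant generating function of the standardized variable $z_3$ under the density proportional to $\exp(-z_1-z_2)$ on $K_p^*$.

Put $\Gamma_n=\Gamma(1+na)\Gamma(1+nb)$. The moment of order $2j$ of $z_3$ equals $(a^ab^b)^{-2j}\,\Gamma_{2j+1}/((2j+1)\Gamma_1)$. Together with Euler's product formula this gives

$$3+\kappa=\frac{9\,\Gamma_5\Gamma_1}{5\,\Gamma_3^2},\qquad\Gamma_n=n!\prod_{j\ge1}\Big(1+\frac{n^2\theta}{j(j+n)}\Big)^{-1}.$$

By Lemma 5.1 it suffices to show that

$$J(\theta)=\log\frac{9\,\Gamma_5\Gamma_1}{5\,\Gamma_3^2}-\log\frac{12-3\theta}{2+\theta}$$

has no zero in $(0,\frac14)$. Both fractions equal $6$ at $\theta=0$ and $5$ at $\theta=\frac14$, so it is enough to prove $J''>0$.

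With the convex function $\phi(x)=(\theta+x+x^2)^{-2}$, $x>0$, we have

$$J''=\sum_{j\ge1}\big(\phi(j/5)+\phi(j)-2\phi(j/3)\big)+\frac1{(4-\theta)^2}-\frac1{(2+\theta)^2}.$$

The terms with integer arguments cancel. By convexity, those with arguments in $(i,i+1)$ add up to at least

$$2\big[\phi(i+0.3)-\phi(i+\tfrac13)\big]-2\big[\phi(i+\tfrac23)-\phi(i+0.7)\big]\ge0.$$

Both brackets decrease in $\theta$. For $i=0$, evaluation at $\theta=\frac14$ and $\theta=0$, respectively, shows that the first exceeds $0.36$ and the second is below $0.11$. Hence $J''>\frac12-\frac14>0$. □

**Theorem 5.3.** *Let $1<p<\infty$, $p\ne2$. Then $\frac{\nu_p}3\log\varphi_{K_{3,p}}$ does not satisfy (1). Consequently, no multiple of the universal barrier is an optimal barrier on $K_{3,p}$.*

*Proof.* Exchanging $x_1$ and $x_2$ shows that Lemma 5.2 also holds for $1<p<2$. For $r>0$ let $K^r$ be the preimage of $K_{3,p}$ under $x\mapsto(x_2,\,r^{1/p}x_3,\,x_2-rx_1/p)^T$. This cone is given by

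$$x_1,x_2\ge0,\qquad|x_3|^p\le r^{-1}\big(x_2^p-|x_2-rx_1/p|^p\big).$$

As $r\to0$, the right-hand side tends to $x_1x_2^{p-1}$ locally uniformly. Thus $K^r\to K_p$ in the Painlevé–Kuratowski sense. The dual cones then converge as well [11, Corollary 11.35]. Since they are convex, their indicator functions converge almost everywhere.

Every $x\in K_p^o$ is the centre of a ball of some radius $\rho>0$ which lies in $K^r$ for all small $r$. Hence $\langle x,z\rangle\ge\rho\|z\|_2$ on $(K^r)^*$. By dominated convergence, $\varphi_{K^r}$ and its derivatives converge at $x$ to those of $\varphi_{K_p}$. Condition (1) is invariant under linear maps, so its validity for $\frac{\nu_p}3\log\varphi_{K_{3,p}}$ would contradict Lemma 5.2. □

## A Proof of Lemma 4.1

The assertion is invariant under positive scaling of $(s,w_1,w_2)$ and under exchange of the indices. We may hence assume $w_1\le w_2$. Put

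$$n=-w_1/2,\qquad w=w_2,\qquad v=v_2=2s+w,\qquad D=2n+w\ge0,\qquad S=y_1+y_2,$$

$$P=3n-m=cn+dw+(2d-1)s,\qquad Q=P+4n+w.$$

Then $t=v-2n$, and (7) takes the equivalent forms

$$2u_1n-u_2w=gs,\qquad y_2w-2y_1n=2cs-2dt=2m+4\varepsilon s.\tag{9}$$

We use (4) and $k\le\theta/3$ throughout. Define also

$$\alpha=\frac{d\varepsilon}\theta=d\big(d-\tfrac12\big)\in(0.36,0.5),\qquad\beta=\frac{3d^2}{2\theta}\ge6d^2\ge4.86.$$

The main part of $E(3n)$ is $E_0=3nA-B-P^3+3\delta^2n^2(n-m)$.

**Lemma A.1.** *Identically in $s,n,w,y_1,y_2$, we have*

$$E_0/\theta=\alpha t^2Q-12dn^2w+8y_1n^3+y_2w^2\big(3n+\tfrac w2\big)+\frac{\beta v^2D}{y_2}.\tag{10}$$

*Proof.* The terms containing $y_1,y_2$ are read off directly, and those with $1/y_1$ cancel. The remaining part of $E_0$ is

$$3n(cs^2+dz_1^2+dz_2^2)-s^3+dz_1^3+dz_2^3-P^3+3\delta^2n^2(n-m).$$

Put $\xi=s-n$ and $P_1=d(\xi+w)-\varepsilon\xi$. Then $z_1=\xi-n$, $z_2=\xi+w+n$, $t=2\xi+w$, $P=2n+P_1$, and $n-m=P_1$. For fixed $\xi,w$, the coefficient of $n^3$ vanishes. The coefficients of $n^2$, $n$, and $1$ are

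$$\begin{aligned}
(15-6d)\xi+9dw-(9+12\theta)P_1&=-12\theta dw,\\
6\big(\varepsilon\xi^2+d(\xi+w)^2-P_1^2\big)&=6d\varepsilon t^2,\\
d(\xi+w)^3-\varepsilon\xi^3-P_1^3&=d\varepsilon t^2(P_1+w).
\end{aligned}$$

The first equation uses $\theta(2d-1)=2\varepsilon$. Since $6n+P_1+w=Q$, the claim follows. □

We distinguish three cases, according to the signs of $s$ and $P$.

**Lemma A.2.** *If $s\ge0$, then $N=3n$ satisfies $N\ge\hat m$ and $E(N)\ge0$.*

*Proof.* If $w>0$, then $n>0$ by (9), and hence $P>0$.

If $w\le0$, then $n\ge-w/2\ge0$. By (9), $2d(2n-w)\le gs\le2ds$. This gives $D\le s$ and $-w\le s/2$, so $v\ge\frac32s$ and $P\ge0$.

In both cases $L=N-\hat m=P+2ks$ satisfies $0\le L\le s+cn+dw$, because $k\le\varepsilon$. By (3) and (8),

$$E(N)=E_0+\Omega\Big(3n+\frac{qs}M\Big)+6ks(s^2+\delta^2n^2)-(L^3-P^3)\ge E_0-\frac\theta M\,6s(L^2-s^2).\tag{11}$$

*1. Let $w\le0$.* All terms in (10) are nonnegative. Since $cn+dw\le cD/2\le0.6D$ and $D\le s$, we have

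$$6s(L^2-s^2)\le9.36\,s^2D\le\beta v^2D.$$

As $M>y_2$, the right-hand side of (11) is nonnegative.

*2. Let $w>0$.* Normalize $n=1$. Using $2s=v-w\ge0$, $c\le\frac43d$, and $1\le\frac{10}9d$, we get

$$6s(L^2-s^2)\le3(v-w)(c+dw)(v+c)\le\frac{d^2}9\big(4v+(3v-4)w\big)(10v+12).$$

The last expression is nonnegative, so after inserting it into (11) we may replace $M$ by $y_2$. In (10) we use $3y_2w^2-12dw\ge-12d^2/y_2$, $\beta\ge6d^2$, and $\alpha Q\ge0.4d\cdot5$. With $\tau=-t=2-v$ this yields

$$E(N)/\theta\ge2d\tau^2-\frac{d^2(\Delta-\Lambda w)}{y_2},$$

where

$$\Delta=12+\frac{16}3v-\frac{68}9v^2=\frac{224\tau-68-68\tau^2}9,\qquad\Lambda=\frac{8v^2+16}3.$$

If $\Delta\le0$ we are done. Otherwise $0<\tau<2$, and (9) gives $y_2w\ge2d\tau$. Since $w(\Delta-\Lambda w)\le\Delta^2/(4\Lambda)$, it suffices to prove $\Delta^2\le16\tau^3\Lambda$.

We have $\Delta\le\frac{88}9\tau$. We also have $\Delta\le13\tau^2$, because $185\tau^2-224\tau+68$ has negative discriminant. If $\tau\le1$, then $\Lambda\ge8$ and $\Delta^2\le\frac{88\cdot13}9\tau^3\le128\tau^3$. If $\tau\ge1$, then $\tau\Lambda=8+\frac83(1-v)(1-v+v^2)\ge8$ and $\Delta^2\le128\tau^2$. The required inequality holds in both cases. □

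From now on let $s=-\rho<0$. Then $w>0$, since $(u_1+u_2)w\ge g\rho$ by (7). The quantities $Y_i=\frac12y_iw_i+dv_i$ satisfy $Y_1+Y_2=3s$ by (9), and

$$A-3s^2=\sum_i\Big(\frac{Y_i^2}{y_i}-\frac{\delta^2}4y_iw_i^2\Big)=\sum_i\Big(4\theta\frac{Y_i^2}{y_i}+\delta^2\Big(dv_iw_i+\frac{d^2v_i^2}{y_i}\Big)\Big).\tag{12}$$

**Lemma A.3.** *If $s<0$ and $P\ge0$, then $N=3n+2k\rho$ satisfies $N\ge\hat m$ and $E(N)\ge0$.*

*Proof.* We have $N-\hat m=P\ge0$. By (9) and $P\ge0$,

$$2u_1n\ge2dw-g\rho\ge4\varepsilon\rho-2cn.$$

Hence $n\ge2\varepsilon\rho/M>0$. It follows that $k\rho\le\frac54n$, and that the contribution $\Omega(N-q\rho/M)$ of $\Omega$ to $E(N)$ is nonnegative.

The last term of (3) is $\delta^2f(N)$, where $f(N)=\frac19N^2(3P-2N)$, and

$$\frac{f(N)-f(3n)}{2k\rho}=-2nm+\tfrac23k\rho(P-6n)-\tfrac89k^2\rho^2\ge-2nm-6k\rho n.$$

Therefore $E(N)\ge E_0+2k\rho H$ with $H=A-3\rho^2-\delta^2(2nm+6k\rho n)$. By (9) and (12),

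$$H=\sum_i\frac{Y_i^2}{y_i}+\delta^2\big(y_1n^2-(4\varepsilon+6k)\rho n\big)-\frac{\delta^2}4y_2w(w+4n).$$

We have $4\varepsilon+6k\le4\theta=1-\delta^2$ and $-Y_1=y_1n+2d(\rho+n)\ge1.8\rho$. The middle term of $H$ is thus at least

$$-\frac{\delta^2(1-\delta^2)^2\rho^2}{4y_1}\ge-\frac{\rho^2}{27y_1}\ge-\frac{Y_1^2}{87y_1}.$$

Next, $\sum Y_i^2/y_i\ge9\rho^2/S$ by the Cauchy–Schwarz inequality, and $8SM=8S(S+3)\le9(S+1)^2$. The first two terms of $H$ hence contribute to $2\rho H/M$ at least

$$\frac{86}{87}\cdot\frac{16\rho^3}{(S+1)^2}\ge\frac{(2.5\rho)^3}{(S+1)^2}\ge7.5\,\zeta^2\rho-2\zeta^3(S+1)$$

for every $\zeta\ge0$, by the arithmetic-geometric mean inequality. We take $\zeta=4^{1/3}n$ if $n\le0.8$, and $\zeta=1.25$ otherwise. The contribution is then at least $Z_1\rho-Z_2(S+1)$, where

$$(Z_1,Z_2)=\begin{cases}(18n^2,\ 8n^3),&n\le0.8;\\(11.7,\ 4),&n>0.8.\end{cases}$$

In both cases $Z_2\le8n^3$, so $-Z_2y_1$ is absorbed by the term $8y_1n^3$ in (10).

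Now normalize $w=2$, so that $\rho=1-v/2$, and write $v_\pm=\max(\pm v,0)$. Since $y_2/M\le\min(y_2/3,1)$, the last term of $H$ contributes at least $-(1+2n)(\frac23y_2+v_-)$ to $2\rho H/M$. Altogether,

$$\begin{aligned}E(N)/\theta\ge{}&\alpha t^2Q-24dn^2+Z_1-Z_2-\tfrac12Z_1v_+-(1+2n)v_-\\&+\Big(\frac{10+32n}3-Z_2\Big)y_2+\frac{2\beta(1+n)v^2}{y_2}.\end{aligned}\tag{13}$$

Here $Q=Q_0+(d-\frac12)v$ with $Q_0=3+(4+c)n$, and $Q\ge4n$. For $v\le0$ we get $t^2Q\ge(4n^2+4n|v|)Q\ge4n^2Q_0$. For $v\ge0$ we have $Q\ge Q_0$. Thus in either case

$$t^2Q\ge Q_0(2n-v_+)^2.\tag{14}$$

*1. Let $n\le0.8$.* The coefficient of $y_2$ in (13) is at least $3(1+n)$, so the second line of (13) is at least $10.8(1+n)|v|$. By (14), $\alpha t^2Q\ge4\alpha Q_0(n^2-nv_+)$. The total coefficient of $-v_+$ is then

$$4\alpha nQ_0+9n^2\le6n+19.4n^2\le10.8(1+n).$$

The terms with $v_+$ and $v_-$ are therefore absorbed by the second line, and

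$$E(N)/\theta\ge n^2\big(4\alpha Q_0-24d+18-8n\big).$$

Since $12\alpha-24d+18=6\varepsilon c$ and $4\alpha(4+c)\ge10-26\varepsilon$, the bracket is at least $6\varepsilon+(2-26\varepsilon)n\ge(2-20\varepsilon)n\ge0$.

*2. Let $n>0.8$.* The coefficient of $y_2$ in (13) is at least $(8n-3)+2.43(1+n)$. Put $\chi=1-10\varepsilon\in(0,1)$. For the summand $(8n-3)y_2$ we use (9), which gives

$$y_2\ge2dn-c-\tfrac g4v\ge2dn-c-(0.3+0.2\chi)v_+.$$

For the other summand we use $2\beta\ge9.72/(1-\chi)\ge9.72(1+\chi/2)^2$, which gives

$$2.43(1+n)y_2+\frac{2\beta(1+n)v^2}{y_2}\ge9.72\big(1+\tfrac\chi2\big)(1+n)|v|.\tag{15}$$

By (14) and the inequality $\xi^2\ge4\xi-4$, we have $\alpha t^2Q\ge(1.08+1.8n)(8n-4-4v_+)$. The total coefficient of $-v_+$ is now

$$4.32+7.2n+5.85+(0.3+0.2\chi)(8n-3)\le9.27+9.6n+1.6\chi n.$$

Hence (15) absorbs the terms with $v_+$ and $v_-$, and

$$\begin{aligned}E(N)/\theta&\ge(1.08+1.8n)(8n-4)-24dn^2+7.7+(2dn-c)(8n-3)\\&=(6.4n^2-12.56n+6.38)+\varepsilon(8n^2-10n+6).\end{aligned}$$

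Both quadratic polynomials have negative discriminant and are thus positive. □

**Lemma A.4.** *If $s<0$ and $P<0$, then $E(\hat m)\ge0$.*

*Proof.* Normalize $s=-1$ and put $\tau=-t$. Then $m=d\tau-1>3n$, $\hat m=m+2k$, and $w=2n+2-\tau$. By (9), $2m\ge4\varepsilon-\frac23y_1m$. Hence $m\ge6\varepsilon/M>0$ and $\hat m\ge q/M$, so the contribution of $\Omega$ is again nonnegative. Using $\hat m^3-m^3\le6k\hat m^2$, we obtain

$$E(\hat m)\ge\Big[mA-B-\tfrac29\delta^2m^3\Big]+2k\Big[A-3-\tfrac23\delta^2\hat m^2\Big].\tag{16}$$

In the first bracket, the terms containing $y_i$ are

$$\theta y_iw_i^2\big(m+\tfrac12w_i\big)+\frac{d^2v_i^2}{y_i}\big(m+\tfrac32w_i\big).$$

They are nonnegative, because $w_i\ge-2n>-\frac23m$.

Since $z_{1,2}=(t\mp D)/2$, the rest of this bracket is, for fixed $\tau$, an affine function of $D^2$ with slope $d(2m-3\tau)/4<0$. As $D=4n+2-\tau\ge0$, it can only decrease if we replace $n$ by $n_*=m/3$ and $w$ by $w_*=2n_*+2-\tau$. After this replacement $P=0$, and the expression is the part of $E_0$ not containing $y_1,y_2$. By Lemma A.1 it equals

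$$\theta\big(\alpha(2d-1)\tau^3-12dn_*^2w_*\big).$$

From $d\tau=1+3n_*$ we get $\alpha(2d-1)\tau^3\ge\frac{32}{81}(1+3n_*)^3\ge\frac13+3n_*$, and also $n_*w_*\le n_*(1-n_*)\le\frac14$. The first bracket in (16) is therefore at least $\theta/3$.

We turn to the second bracket. We have $\sum v_iw_i\ge\tau^2/2-2$ and $d|v_1+v_2|=d(\tau+2)\ge2.8$. By (12) and the Cauchy–Schwarz inequality,

$$A-3\ge\delta^2\Big(\frac{d\tau^2}2-2+\frac{7.8}S\Big).$$

The inequality $w>0$ gives $\tau<2+\frac23(\tau-1)$, that is, $\tau<4$. Thus $0<\hat m\le\tau-\frac56\le\frac{19}{24}\tau$, and $\frac23\hat m^2\le\frac d2\tau^2$. The second term of (16) is hence at least

$$-\theta\delta^2\,\frac{4S-15.6}{S(S+3)}\ge-\frac\theta3,$$

because $S^2-9S+46.8>0$. Adding the two estimates gives $E(\hat m)\ge0$. □

Lemmas A.2, A.3, and A.4 cover all cases, which proves Lemma 4.1.
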